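\documentclass[11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dv}{div}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Mills in mean field games of controls]{Mills and the uniqueness threshold for stationary mean field games of controls with local alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

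\begin{document}
\begin{abstract}
We consider the stationary second-order mean field game of controls on the torus in which each agent aims at $\lambda$ times a local average of the velocities of the others, with $|\lambda|<1$. We ask whether an equilibrium can carry a nonzero circulating current, and call such an equilibrium a mill. In dimension one there are no mills. In every dimension $d\ge2$ we identify two sharp thresholds $\lambda_\pm$ by a max--min formula over systems of closed curves. For $-\lambda_-<\lambda<\lambda_+$ there are no mills, and for uniformly increasing couplings and small viscosity the equilibrium is unique. For $\lambda$ outside the closure of this interval, mills coexist with a current-free equilibrium for an open set of potentials and all small viscosities. For every nonconstant kernel, $\lambda_+<1$ once the regularization $\eps$ of the average is small enough. For planar Gaussian kernels of standard deviation at most $1/5$ and $\eps\le10^{-3}$, we prove $0.866<\lambda_+<0.995$. For kernels that vanish on a rational hyperplane, as when agents only look ahead, both thresholds are of order $\sqrt\eps$.
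\end{abstract}
\maketitle

\section{Introduction}

In a mean field game \cite{LL07} of controls (MFGC), the cost of an agent depends on the velocities of the other agents as well as on their positions. A basic example is the crowd model of Kobeissi \cite{Kob22} and Achdou and Kobeissi \cite{AK21}, where the preferred velocity of a pedestrian is $\lambda$ times the average velocity nearby. The standing assumption $|\lambda|<1$ makes the equation for this average a contraction in the maximum norm.

Uniqueness for this model is poorly understood. For MFGC on a finite horizon, uniqueness is known for short times \cite{Kob22} and under Lasry--Lions or displacement monotonicity \cite{Kob20,JM26}. Stationary MFGC were studied by Gomes, Patrizi and Voskanyan \cite{GPV14}, and the recent well-posedness results for ergodic problems \cite{GMR26,GR26} obtain uniqueness from Lasry--Lions monotonicity. Alignment violates that condition. Several discrete solutions of finite-horizon problems with two symmetric targets were computed in \cite{AK21} and by Zorkot \cite{Zor26}.

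Our starting point is the exact solution built in \cite[Appendix~A]{Zor26} to test numerical schemes. It rests on the observation that, if the control is $c\,D\log m$, then its local average is $c\,D\log(K*m+\eps)$, which is again a gradient. When $c$ equals the viscosity, the drift cancels the diffusion and the crowd has no net motion. We ask whether \emph{every} stationary equilibrium has this form. An equilibrium that does not has a current which circulates forever, and we call it a \emph{mill}. Mills are familiar in models of self-propelled particles \cite{DCBC06}. Here there is no propulsion and no reward for moving, and each agent would like to be slower than the local average, so one may expect that $|\lambda|<1$ rules them out.

We show that this is true in dimension one and false in general in higher dimensions, and we locate the transition. For $d\ge2$ we define thresholds $\lambda_\pm$, depending only on the averaging rule, by a max--min problem over systems of closed lanes. For $d\ge3$ they reduce to the extreme values of a Rayleigh quotient (Proposition~\ref{prop:energy}). If $-\lambda_-<\lambda<\lambda_+$, there are no mills (Theorem~\ref{thm:sub}). If $\lambda>\lambda_+$ or $\lambda<-\lambda_-$, mills exist for an open set of potentials and all small viscosities, and their current does not vanish with the viscosity (Theorem~\ref{thm:super}). The same thresholds decide whether the equilibrium is unique for all potentials at small viscosity (Corollary~\ref{cor:unique}). Finally, for $d\ge2$ every nonconstant kernel has $\lambda_+<1$ when $\eps$ is small, and we give explicit bounds for Gaussian and for one-sided kernels (Theorem~\ref{thm:kernels}).

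The mechanism is that the local average, although it does not increase the maximal speed, can increase the kinetic energy. It is the normalized average of Motsch and Tadmor \cite{MT11}, which is known not to conserve momentum. A potential that confines the crowd to one long closed corridor turns this excess energy into circulation.

We know of no earlier result on mills in this model, or of a sharp uniqueness threshold for it. The non-uniqueness obtained here does not come from a symmetry of the data. Several tools are borrowed. The approximation of divergence-free fields by curves is in the spirit of Smirnov \cite{Smi94}, and the argument with principal minors is that of Fiedler and Pt\'ak \cite{FP66}. The comparison identity is that of Lasry and Lions \cite{LL07}, and for the Hopf--Cole transformation of quadratic games see \cite{Gue12}. Bounds on averaging operators that are uniform in the measure appear, for compactly supported kernels, in \cite{KMT13,Ald19}. Our Gaussian bound uses the symmetrization by which \cite{Zor26} analyzes a Chebyshev iteration.

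All results concern the stationary problem on the torus with a convolution kernel. We do not decide the critical cases $\lambda=\pm\lambda_\pm$, and we make no claim about the dynamic stability of mills. The potentials that we construct have narrow corridors and may be steep.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:sub} defines the thresholds and treats the range between them, and Section~\ref{sec:super} constructs mills outside it. The thresholds are estimated in Section~\ref{sec:kernels}, and Section~\ref{sec:conclusions} lists open questions. Appendix~\ref{app} solves an auxiliary game.

\section{The model}\label{sec:model}

Let $\T^d=\R^d/\mathbb Z^d$. Integrals are over $\T^d$ unless stated otherwise. For a probability measure $\mu$ and a field $v\in L^2(\mu;\R^d)$, set
\[
W_\mu=K*\mu+\eps,\qquad S_\mu v=\frac{K*(v\mu)}{W_\mu}.
\]
An agent follows $\mathrm dX_t=\alpha_t\dd t+\sqrt{2\nu}\dd B_t$ and minimizes the long-time average of $\frac12|\alpha_t-\lambda Z(X_t)|^2+f(X_t,m(X_t))$. Here $m$ is the density of the crowd and $Z$ is the local average of its controls. Equilibria solve
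\begin{equation}\label{eq:mfgc}
\begin{cases}
-\nu\Delta u+\frac12|Du|^2-\lambda Z\cdot Du+\rho=f(x,m),\\[2pt]
-\nu\Delta m+\dv(m\alpha)=0,\qquad \alpha=\lambda Z-Du,\\[2pt]
Z=S_m\alpha,\qquad m>0,\qquad \int m=1,\qquad\int u=0,
\end{cases}
\end{equation}
with $u,m\in C^2(\T^d)$ and $\rho\in\R$. The functions $u+\rho(T-t)$, $m$, $Z$ then solve the time-dependent alignment model of \cite{Zor26} on any horizon $T$, with initial density $m$ and terminal cost $u$.

\begin{definition}
The \emph{current} of a solution is the divergence-free field $J=m\alpha-\nu Dm$. The solution is \emph{reversible} if $J\equiv0$, and it is a \emph{mill} otherwise.
\end{definition}

\subsection{Assumptions}
The following hold throughout.
\begin{enumerate}[(i)]
\item $\nu>0$, $\eps>0$ and $|\lambda|<1$.
\item $K\in C^\infty(\T^d)$, $K\ge0$ and $\int K=1$. The kernel need not be even.
\item $f\in C^\infty(\T^d\times[0,\infty))$ and $\partial_mf\ge\kappa$ for a constant $\kappa>0$.
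\end{enumerate}
The typical coupling is $f=\kappa m+V(x)$, as in \cite{AK21}. By elliptic regularity, solutions of \eqref{eq:mfgc} are smooth.

\subsection{The game with a frozen drift}
Let $X=C^2(\T^d;\R^d)$. Given $b\in X$ and $h\in C^2(\T^d)$, consider
\begin{equation}\label{eq:frozen}
\begin{cases}
-\nu\Delta u+\frac12|Du|^2-b\cdot Du+\rho=f(x,m)+h,\\[2pt]
-\nu\Delta m+\dv(m\alpha)=0,\qquad\alpha=b-Du,
\end{cases}
\end{equation}
with the normalizations of \eqref{eq:mfgc}. We call $(\tilde m,\tilde\alpha)\in C^2\times C^1$ \emph{admissible} if $\tilde m$ is a positive probability density and $\nu\Delta\tilde m=\dv(\tilde m\tilde\alpha)$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:frozen}
System \eqref{eq:frozen} has a unique solution, with the following properties.
\begin{enumerate}[(a)]
\item The map $(b,h)\mapsto(u,m)$ is continuous into $C^2\times C^2$ and sends bounded sets to bounded sets.
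\item For every admissible pair,
\begin{equation}\label{eq:compare}
\frac12\int m|Du|^2+\int\big(f(x,m)+h\big)(m-\tilde m)+\frac12\int\tilde m|\tilde\alpha-\alpha|^2=\frac12\int\tilde m|\tilde\alpha-b|^2 .
\end{equation}
\item The densities associated with $(b,h_1)$ and $(b,h_2)$ satisfy $\kappa\|m_1-m_2\|_2\le\|h_1-h_2\|_2$.
\end{enumerate}
\end{lemma}

\section{Reversibility and uniqueness between the thresholds}\label{sec:sub}

\subsection{Reversible solutions}
Take a solution of \eqref{eq:mfgc} and let $v=J/m$, so that $\alpha=v+\nu D\log m$. The identity $S_m(D\log m)=D\log W_m$ of \cite[Appendix~A]{Zor26} gives
\begin{equation}\label{eq:Zsplit}
Z=S_mv+\nu D\log W_m .
\end{equation}
Inserting this in $\alpha=\lambda Z-Du$, with $\phi=u+\nu\log m-\lambda\nu\log W_m$, we obtain
\begin{equation}\label{eq:current}
v=\lambda S_mv-D\phi,\qquad\dv(mv)=0 .
\end{equation}
Neither $f$ nor $\nu$ appears in \eqref{eq:current}.

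\begin{proposition}\label{prop:rev}
System \eqref{eq:mfgc} has a reversible solution, and every reversible solution satisfies
\begin{equation}\label{eq:rev}
u=\nu(\lambda\log W_m-\log m)+\mathrm{const},\qquad Z=\nu D\log W_m .
\end{equation}
There is $C_0$, depending only on $K$ and $\eps$, such that the reversible solution is unique if $\kappa>C_0|\lambda|\nu^2$.
\end{proposition}

\begin{proof}
If $v=0$, then \eqref{eq:Zsplit} and \eqref{eq:current} give \eqref{eq:rev}. Conversely, for any positive $C^2$ probability density $m$, the fields \eqref{eq:rev} satisfy $\alpha=\nu D\log m$, $J=0$ and $Z=S_m\alpha$. With $\hat u=-\nu\log m+\mathrm{const}$, the first equation of \eqref{eq:mfgc} becomes
\[
-\nu\Delta\hat u+\tfrac12|D\hat u|^2+\rho=f(x,m)+\nu^2N[m],\qquad N[m]=\lambda\Delta\log W_m+\tfrac{\lambda^2}2|D\log W_m|^2 .
\]
For $b=0$, the second equation of \eqref{eq:frozen} says exactly that $u+\nu\log m$ is constant. Hence reversible solutions correspond to the fixed points of the map sending $m$ to the density that solves \eqref{eq:frozen} with $b=0$ and $h=\nu^2N[m]$.

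Since $K$ is smooth and $W_m\ge\eps$, the functions $N[m]$ are bounded in $C^2$ uniformly over probability densities, and $\|N[m_1]-N[m_2]\|_{C^2}\le C_0|\lambda|\,\|m_1-m_2\|_2$. Lemma~\ref{lem:frozen}(a) and Schauder's theorem, on the set of continuous probability densities, give a fixed point. Lemma~\ref{lem:frozen}(c) gives uniqueness.
\end{proof}

\subsection{Lanes and thresholds}
For a probability measure $\mu$, let
\[
\cD_\mu=\Big\{v\in L^2(\mu;\R^d):\ \int v\cdot D\chi\dd\mu=0\ \text{ for all }\chi\in C^\infty(\T^d)\Big\}.
\]
A \emph{flow} is a pair $(\mu,v)$ with $v\in\cD_\mu\setminus\{0\}$. It is \emph{smooth} if $\mu$ has a smooth positive density and $v$ is smooth. Its quotient is
\[
Q(\mu,v)=\frac{\int v\cdot S_\mu v\dd\mu}{\int|v|^2\dd\mu}.
\]
We will use two simple facts. First, $Q$ depends only on $\mu$, on the current $v\mu$ and on the energy $\int|v|^2\dd\mu$. It passes to the limit when the two measures converge weakly and the energy converges to a positive number, because convolutions with $K$ then converge uniformly.

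Second, let $\eta_n$ be the heat kernel at time $1/n$, and set
\begin{equation}\label{eq:mollify}
m_n=\eta_n*\mu,\qquad v_n=\eta_n*(v\mu)/m_n .
\end{equation}
Then $v_n\in\cD_{m_n}$, $m_n\rightharpoonup\mu$ and $m_nv_n\rightharpoonup v\mu$. The energies converge too. Indeed $\int m_n|v_n|^2\le\int|v|^2\dd\mu$ by the Cauchy--Schwarz inequality, while $\int m_n|v_n|^2\ge\int m_n(2v_n\cdot\zeta-|\zeta|^2)$ for every continuous $\zeta$. Therefore $Q$ has the same supremum and infimum over smooth flows as over all flows.

\begin{definition}\label{def:lanes}
Let $d\ge2$. A \emph{lane system} consists of finitely many (at least one) smooth embeddings $\gamma_i:\R/\tau_i\mathbb Z\to\T^d$ with disjoint images, of fluxes $j_i>0$, and of a finitely supported measure $\mu_0\ge0$ carried outside the lanes, such that
\[
\mu=\mu_0+\sum_ij_i\,(\gamma_i)_\#\mathrm dt
\]
has mass one. Its velocity is $v=\dot\gamma_i$ on the $i$th lane and $v=0$ at the atoms. The \emph{gain} of the $i$th lane is
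\[
g_i=\frac{\int_0^{\tau_i}(S_\mu v)(\gamma_i)\cdot\dot\gamma_i\dd t}{\int_0^{\tau_i}|\dot\gamma_i|^2\dd t}.
\]
Taking the supremum over all lane systems, we define
\begin{equation}\label{eq:threshold}
\Lambda_\pm=\sup\,\min_i\,(\pm g_i),\qquad\lambda_\pm=1/\Lambda_\pm,
\end{equation}
with $\lambda_\pm=\infty$ if $\Lambda_\pm\le0$.
\end{definition}

\begin{proposition}\label{prop:energy}
For $d\ge2$ one has $\Lambda_\pm\le\sup(\pm Q)\le\frac12(\|K\|_\infty/\eps)^{1/2}$, the supremum being over smooth flows. For $d\ge3$, $\Lambda_\pm=\sup(\pm Q)$.
\end{proposition}

\begin{proof}
A lane system is a flow, and its quotient is the average of the $g_i$ with weights $j_i\int|\dot\gamma_i|^2\dd t$. This proves the first inequality. The second follows from
\begin{equation}\label{eq:CS}
|S_mv|^2\le\frac{K*m}{W_m^2}\,K*(m|v|^2)\le\frac{\|K\|_\infty}{4\eps}\int m|v|^2 .
\end{equation}

Now let $d\ge3$ and let $(m,v)$ be a smooth flow. Choose points $x_1,\dots,x_n$ whose empirical measures tend to $m$ as $n\to\infty$. Starting from $x_i$, follow $\dot x=v(x)$ for a time $\tau$, and then go to $x_{i+1}$ in unit time along a segment of length at most $\sqrt d$, where $x_{n+1}=x_1$. This defines a closed Lipschitz curve $\gamma$.

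The flow of $v$ preserves $m$. Hence, for every continuous $\Phi(x,p)$, the time average of $\Phi(\gamma,\dot\gamma)$ tends to $\int\Phi(x,v)\,m$ when $n\to\infty$ and then $\tau\to\infty$. In particular the normalized occupation measure, current and energy of $\gamma$ approach those of $(m,v)$. These three quantities are continuous for the $H^1$ topology on closed curves. Smooth curves are dense in that topology, and for $d\ge3$ smooth embeddings are $C^1$-dense among smooth closed curves \cite[Chapter~2]{Hir76}. We thus obtain systems with a single lane whose quotient, which is then the gain, tends to $Q(m,v)$.
\end{proof}

\subsection{Absence of mills}

\begin{theorem}\label{thm:sub}
Let $d=1$, or let $d\ge2$ and $-\lambda_-<\lambda<\lambda_+$. Then every solution of \eqref{eq:mfgc} is reversible. If moreover $\kappa>C_0|\lambda|\nu^2$, then \eqref{eq:mfgc} has exactly one solution.
\end{theorem}

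\begin{proof}
By Proposition~\ref{prop:rev}, it suffices to show that no smooth flow $(m,v)$ solves \eqref{eq:current}. Suppose that one does.

\emph{Step 1 (dimension one).} The current $J=mv$ is a nonzero constant, so integrating \eqref{eq:current} gives $\int1/m=\lambda\int1/W_m$. But Jensen's inequality gives $\int1/W_m\le\int K*(1/m)=\int1/m$, which contradicts $|\lambda|<1$.

\emph{Step 2 (dimension at least three).} Testing \eqref{eq:current} with $mv$ gives $\lambda Q(m,v)=1$. By Proposition~\ref{prop:energy}, either $\lambda\ge\lambda_+$ or $\lambda\le-\lambda_-$.

\emph{Step 3 (dimension two: selection of streamlines).} Let $s\in(0,1)$; below, $o(s)$ refers to $s\to0$. Add a small constant vector to $mv$ to obtain a field $J'$ with mean in $\mathbb Q^2$, such that $v'=J'/m$ satisfies $\|v'-v\|_\infty\le s^2$. Then $J'=D^\perp\psi$ for a smooth map $\psi$ from $\T^2$ to a circle $\R/q^{-1}\mathbb Z$, $q\in\mathbb N$. By Sard's theorem almost every value of $\psi$ is regular, and a regular level set is a finite union of periodic orbits of $v'$. Call such an orbit $\gamma$ \emph{fast} if
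\begin{equation}\label{eq:fast}
\int_\gamma|v'|\dd\ell\ge s\int_\gamma\mathrm d\ell,
\end{equation}
where $\ell$ is arc length, and \emph{slow} otherwise. Let $\Omega_{\rm f}$ and $\Omega_{\rm s}$ be the unions of the fast and of the slow orbits. They are Borel sets, since $\psi$ is a locally trivial fibration over its regular values.

By the coarea formula, $J'=0$ almost everywhere outside $\Omega_{\rm f}\cup\Omega_{\rm s}$, and $\int_{\Omega_{\rm s}}|v'||J'|\le s\int_{\Omega_{\rm s}}|J'|$. The set $\{|v'|>2s\}$ therefore carries at most half of $\int_{\Omega_{\rm s}}|J'|$, and
\[
\int_{\Omega_{\rm s}}|J'|\le2\int_{\{|v'|\le2s\}}m|v'|\le6s\int_{\{0<|v|\le3s\}}m+2s^2=o(s).
\]
It follows that
\begin{equation}\label{eq:loss}
\|J'\mathbf 1_{\Omega_{\rm f}}-mv\|_1=o(s).
\end{equation}
In particular $\Omega_{\rm f}$ has positive measure for small $s$.

\emph{Step 4 (dimension two: a lane system).} For a regular value $r$, let $\sigma_r$ be the sum of $\gamma_\#\mathrm dt=|v'|^{-1}\mathrm d\ell$ over the fast orbits in $\{\psi=r\}$. The coarea formula gives $m\mathbf 1_{\Omega_{\rm f}}\dd x=\int\sigma_r\dd r$. By the strong law of large numbers there are distinct regular values $r_1,r_2,\dots$ such that $(qn)^{-1}\sum_{k\le n}\sigma_{r_k}\rightharpoonup m\mathbf 1_{\Omega_{\rm f}}$.

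Take as lanes the fast orbits in the first $n$ levels, with the common flux that gives them total mass $\int_{\Omega_{\rm f}}m$. Approximate the rest of $m$ by finitely many atoms outside the lanes. As $n\to\infty$, the measures of these lane systems tend to $m$ and their currents tend to $J'\mathbf 1_{\Omega_{\rm f}}$. By \eqref{eq:loss}, for large $n$ the averaged velocity $w$ of the lane system satisfies $\|w-S_mv\|_\infty=o(s)$. Then \eqref{eq:current} gives $\|\lambda w-v'-D\phi\|_\infty=o(s)$. We integrate along a lane and use \eqref{eq:fast}:
\[
\lambda\int w(\gamma)\cdot\dot\gamma\dd t\ge\int_\gamma|v'|\dd\ell-o(s)\int_\gamma\mathrm d\ell\ge(1-o(1))\int|\dot\gamma|^2\dd t .
\]
The error is the same for all lanes, so $\min_i\lambda g_i\ge1-o(1)$. Letting $s\to0$, we find again that $\lambda\ge\lambda_+$ or $\lambda\le-\lambda_-$.
\end{proof}

\begin{remark}
The proof of reversibility uses only \eqref{eq:current}. It is therefore valid for every smooth coupling $f$, increasing or not.
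\end{remark}

\section{Mills beyond the thresholds}\label{sec:super}

\subsection{A density of negative index}
Let $P_\mu$ be the orthogonal projection of $L^2(\mu;\R^d)$ onto $\cD_\mu$, and let $\cT_\mu=S_\mu P_\mu$. As $K$ is smooth, $\cT_\mu$ is a compact operator on $X$. When $I-\lambda\cT_\mu$ is invertible, we call its Leray--Schauder degree on a ball centered at $0$ its \emph{index}. The index is locally constant in the operator norm, and for a finite-rank perturbation of the identity it is the sign of the determinant \cite[Chapter~2]{Dei85}.

\begin{lemma}\label{lem:index}
Let $d\ge2$, and let $\lambda>\lambda_+$ or $\lambda<-\lambda_-$. There is a smooth positive probability density $\bar m$ such that $I-\lambda\cT_{\bar m}$ is invertible and has index $-1$.
\end{lemma}

\begin{proof}
\emph{Step 1 (reduction to a matrix).} By \eqref{eq:threshold} there is a lane system $(\mu,v)$ with $\lambda g_i>1$ for all $i$. Let $v_i$ be equal to $v$ on the $i$th lane and to zero elsewhere. The $v_i$ span $\cD_\mu$. Indeed, let $z\in\cD_\mu$. Test functions can be localized near one atom or one lane, which shows that $z=0$ at the atoms. Test functions that vanish on a lane show that $z=a(t)\dot\gamma_i$ there. General test functions then show that $a$ is constant. Setting $\ell_i(\zeta)=\int\zeta(\gamma_i)\cdot\dot\gamma_i\dd t\big/\!\int|\dot\gamma_i|^2\dd t$, we obtain
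\[
\cT_\mu\zeta=\sum_i\ell_i(\zeta)\,S_\mu v_i .
\]
Thus $\det(I-\lambda\cT_\mu)=\det M$, where $M_{ik}=\delta_{ik}-\lambda\ell_i(S_\mu v_k)$.

\emph{Step 2 (closing some lanes).} The $i$th row of $M$ has sum $-t_i$, where $t_i=\lambda g_i-1>0$. Hence $M+\operatorname{diag}(t_i)$ is singular. Expanding in the principal submatrices $M_\cI$,
\[
0=\det\big(M+\operatorname{diag}(t_i)\big)=\prod_it_i+\sum_{\cI\ne\emptyset}\det M_\cI\prod_{i\notin\cI}t_i .
\]
So $\det M_\cI<0$ for some $\cI$. From each lane $i\notin\cI$ remove a short arc, and move its mass to a point outside the lanes. Call the resulting measure $\mu'$. The argument of Step~1, applied to fields extended by zero on the arcs, shows that $\cD_{\mu'}$ is spanned by the $v_i$ with $i\in\cI$. As the arcs shrink, $W_{\mu'}\to W_\mu$ uniformly, and so $\det(I-\lambda\cT_{\mu'})\to\det M_\cI$. We fix $\mu'$ for which this determinant is negative.

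\emph{Step 3 (smoothing).} Let $m_n=\eta_n*\mu'$. For continuous fields, define the symmetric forms
\[
B_n(\zeta,\xi)=\int m_n\,P_{m_n}\zeta\cdot\xi,\qquad B(\zeta,\xi)=\int P_{\mu'}\zeta\cdot\xi\dd\mu' .
\]
We have $B_n(\zeta,\zeta)=\inf_{\chi\in C^\infty}\int m_n|\zeta-D\chi|^2$, and likewise for $B$. Weak convergence thus gives $\limsup B_n(\zeta,\zeta)\le B(\zeta,\zeta)$. In the other direction, let $z=P_{\mu'}\zeta$, and let $z_n\in\cD_{m_n}$ be its regularization \eqref{eq:mollify}. Then
\[
B_n(\zeta,\zeta)\ge\int m_n\big(2z_n\cdot\zeta-|z_n|^2\big)\longrightarrow\int\big(2z\cdot\zeta-|z|^2\big)\dd\mu'=B(\zeta,\zeta).
\]
By polarization $B_n\to B$ pointwise. Since $|B_n(\zeta,\xi)|\le\|\zeta\|_\infty\|\xi\|_\infty$, the convergence is uniform on relatively compact subsets of $C^0\times C^0$. We apply this with $\zeta$ in the unit ball of $X$ and with
\begin{equation}\label{eq:tests}
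\xi=\partial^\beta K(x-\cdot)\,e,\qquad x\in\T^d,\quad|\beta|\le2,\quad|e|=1 .
\end{equation}
Together with $W_{m_n}\to W_{\mu'}$ in $C^2$, this shows that $\cT_{m_n}\to\cT_{\mu'}$ in the operator norm of $X$. We take $\bar m=m_n$ with $n$ large.
\end{proof}

\subsection{Existence of mills}

\begin{theorem}\label{thm:super}
Let $d\ge2$, and let $\lambda_+<\lambda<1$ or $-1<\lambda<-\lambda_-$. There are a smooth positive probability density $\bar m$ and a constant $c>0$, depending only on $K$, $\eps$ and $\lambda$, with the following property. Whenever $f$ satisfies \textup{(iii)} and
\begin{equation}\label{eq:data}
\|f(\cdot,\bar m)\|_2\le c\,\kappa,\qquad\nu^2\le c\,\kappa,
\end{equation}
system \eqref{eq:mfgc} has a mill with $\|J\|_1\ge c\sqrt\kappa$.
\end{theorem}

\begin{proof}
Let $\bar m$ be given by Lemma~\ref{lem:index}. Dividing $u$, $Z$, $\nu$ by $\sqrt\kappa$ and $f$, $\rho$ by $\kappa$, we may assume that $\kappa=1$. For $b\in X$ let $\Psi(b)=S_m\alpha$, where $(m,\alpha)$ comes from \eqref{eq:frozen} with $h=0$. By Lemma~\ref{lem:frozen}(a), $\Psi:X\to X$ is continuous and compact. Solutions of \eqref{eq:mfgc} correspond to the zeros of
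\[
\mathcal R(Z)=Z-\Psi(\lambda Z).
\]
We compute the degree of $\mathcal R$ on a large ball and on a small ball.

\emph{Step 1 (degree one on large balls).} Suppose that $Z=t\Psi(\lambda Z)$ with $t\in[0,1]$. Put $b=\lambda Z$, let $(u,m)$ be the corresponding solution of \eqref{eq:frozen}, and let $A^2=\int m|Du|^2$. We have $Z=tS_m(\lambda Z-Du)$, together with
\[
\|S_m\zeta\|_\infty\le\|\zeta\|_\infty,\qquad\|S_m\zeta\|_X\le C(K,\eps)\|\zeta\|_{L^2(m)} .
\]
These bounds give first $\|Z\|_\infty\le CA/(1-|\lambda|)$, and then $\|Z\|_X+\|Db\|_\infty\le C_1A$, where $C_1=C_1(K,\eps,\lambda)$.

Let $m_b$ be the invariant density of the drift $b$, so that $(m_b,b)$ is admissible. Fix a smooth probability density $\vartheta$ supported within distance $1/(2C_1)$ of the origin. The pair
\[
\tilde m=\vartheta*m_b,\qquad\tilde\alpha=\vartheta*(b\,m_b)/\tilde m
\]
is admissible, with $\tilde m\le\|\vartheta\|_\infty$ and $|\tilde\alpha-b|\le A/2$. By \eqref{eq:compare} and the monotonicity of $f$,
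\[
\frac{A^2}2\le\int f(x,\tilde m)(\tilde m-m)+\frac{A^2}8\le2\max_{\T^d\times[0,\|\vartheta\|_\infty]}|f|+\frac{A^2}8 .
\]
Thus $\|Z\|_X$ is bounded independently of $t$, and $\mathcal R$ has degree $1$ on all large balls.

\emph{Step 2 (expansion near zero).} Let $0<\delta\le1$, and assume that
\[
\|b\|_X\le\delta,\qquad\|f(\cdot,\bar m)\|_2\le\delta,\qquad\nu\le\delta^2 .
\]
From now on, $C$ depends only on $K$, $\eps$ and $\bar m$. Apply \eqref{eq:compare} to the admissible pair $(\bar m,\nu D\log\bar m)$. The right-hand side is at most $C\delta^2$, and $\int f(x,m)(m-\bar m)\ge\|m-\bar m\|_2^2-\delta\|m-\bar m\|_2$. Hence
\begin{equation}\label{eq:small}
\|m-\bar m\|_2+\|\alpha\|_2\le C\delta .
\end{equation}
Write $P=P_{\bar m}$. A smooth field splits as $\xi=P\xi+D\chi$, where $\dv(\bar mD\chi)=\dv(\bar m\xi)$, and $\|\chi\|_{C^2}\le C\|\xi\|_X$ for the solution with zero mean. The Fokker--Planck equation gives $\int m\alpha\cdot D\chi=-\nu\int m\Delta\chi$. Also $P\alpha=Pb$, since $\alpha-b$ is a gradient. Therefore
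\[
\int(m\alpha-\bar mPb)\cdot\xi=\int(m-\bar m)\,\alpha\cdot P\xi-\nu\int m\Delta\chi .
\]
By \eqref{eq:small} this is at most $C\delta^2\|\xi\|_X$ in absolute value. With the fields \eqref{eq:tests} we get $\|K*(m\alpha-\bar mPb)\|_X\le C\delta^2$. Moreover $\|1/W_m-1/W_{\bar m}\|_{C^2}\le C\delta$ and $\|K*(\bar mPb)\|_X\le C\delta$. Altogether,
\begin{equation}\label{eq:expansion}
\|\Psi(b)-\cT_{\bar m}b\|_X\le C\delta^2 .
\end{equation}

\emph{Step 3 (conclusion).} There is $c_1>0$ with $\|Z-\lambda\cT_{\bar m}Z\|_X\ge c_1\|Z\|_X$ for all $Z$. If $C\delta<c_1$, then by \eqref{eq:expansion} the linear homotopy from $\mathcal R$ to $I-\lambda\cT_{\bar m}$ has no zero with $\|Z\|_X=\delta$. So $\mathcal R$ has degree $-1$ on the ball of radius $\delta$. By Step~1 and additivity of the degree, $\mathcal R$ has a zero with $\|Z\|_X>\delta$. For this solution \eqref{eq:Zsplit} gives
\[
\delta<\|Z\|_X\le C\|J\|_1+C\delta^2 .
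\]
Fix $\delta$ so small that also $C\delta\le\frac12$. Then $\|J\|_1\ge\delta/(2C)$, and we take $c=\min\{\delta^4,\delta/(2C)\}$.
\end{proof}

\begin{corollary}\label{cor:unique}
Let $d\ge2$, $|\lambda|<1$ and $f(x,m)=\kappa m+V(x)$ with $\kappa>0$.
\begin{enumerate}[(a)]
\item If $-\lambda_-<\lambda<\lambda_+$, there is $\nu_0>0$ such that \eqref{eq:mfgc} has exactly one solution for all $V\in C^\infty(\T^d)$ and all $\nu\le\nu_0$.
\item If $\lambda>\lambda_+$ or $\lambda<-\lambda_-$, there are $\nu_0>0$ and a nonempty subset of $C^\infty(\T^d)$, open for the $L^2$ norm, such that \eqref{eq:mfgc} has both a mill and a reversible solution for all $V$ in this set and all $\nu\le\nu_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:sub}. For (b), apply Theorem~\ref{thm:super} and Proposition~\ref{prop:rev} to the potentials with $\|V+\kappa\bar m\|_2<c\kappa$.
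\end{proof}

\begin{remark}
Stronger aversion to congestion does not restore uniqueness. For fixed $\nu$ and $f=\kappa(m-\bar m)$, Theorem~\ref{thm:super} gives a mill for every large $\kappa$, and its current tends to infinity with $\kappa$.
\end{remark}

\section{The size of the thresholds}\label{sec:kernels}

Theorem~\ref{thm:super} has content only if one of the thresholds is smaller than one. We now show that, for small $\eps$, the constant kernel is the only exception.

\subsection{Shear flows}
Let $k\in\mathbb Z^d$ be primitive, and let $\bar K$ be the density of the image of $K\dd x$ under $x\mapsto k\cdot x\in\T$. It is a smooth probability density, and its $n$th Fourier coefficient is $\widehat K(nk)$. For a probability measure $p$ on $\T$ and a scalar function $a\in L^2(p)\setminus\{0\}$, let
\[
\bar Q(p,a)=\Big(\int_\T a^2\dd p\Big)^{-1}\int_\T a\,\frac{\bar K*(ap)}{\bar K*p+\eps}\dd p .
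\]

\begin{lemma}\label{lem:shear}
For $d\ge2$ one has $\Lambda_\pm\ge\pm\bar Q(p,a)$.
\end{lemma}

\begin{proof}
After the regularization \eqref{eq:mollify} on $\T$, we may assume that $p$ is a positive density and that $p$ and $a$ are real analytic. Then $a$ has finitely many zeros. Choose a basis $e_1,\dots,e_d$ of $\mathbb Z^d$ with $k\cdot e_d=1$ and $k\cdot e_i=0$ for $i<d$. The pair $m=p(k\cdot x)$, $v=a(k\cdot x)e_1$ is a smooth flow with $Q(m,v)=\bar Q(p,a)$. For $d\ge3$ we conclude by Proposition~\ref{prop:energy}.

For $d=2$ we use a helix. Let $A(y)=\int_0^yap$, and let $\theta\to0^+$ through values with $A(1)/\theta\in\mathbb Z$. Set
\[
\gamma(t)=\theta^{-1}A(y(t))\,e_1+y(t)\,e_2,\qquad\dot y=\theta/p(y),\quad y(0)=0 .
\]
This curve is closed with period $1/\theta$, and it is embedded because it is a graph over $y\in\T$. In the coordinates $x=se_1+ye_2$, the time average of $e^{2\pi ins}\varphi(y)$ along $\gamma$ is $\int_0^1e^{2\pi inA(y)/\theta}\varphi\,p\dd y$. For $n\neq0$ this tends to zero by the Riemann--Lebesgue lemma, applied between the zeros of $A'$. Hence the normalized occupation measure tends to $m$. Since $\dot\gamma=v(\gamma)+O(\theta)$, the current and the energy converge as well. The gain of this single lane therefore tends to $Q(m,v)$.
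\end{proof}

\subsection{General, Gaussian and one-sided kernels}

\begin{theorem}\label{thm:kernels}
Let $d\ge2$.
\begin{enumerate}[(a)]
\item If $K\equiv1$, then $\lambda_\pm>1$. If $K$ is not constant, there is $\eps_0(K)>0$ such that $\lambda_+<1$ for all $\eps<\eps_0(K)$.
\item Let $K$ be the periodization of the centered Gaussian density with covariance $\sigma^2I$. Then $\lambda_\pm\ge(3/4)^{d/4}$ for all $\sigma$ and $\eps$. If $\sigma\le1/5$, then also $\lambda_+\le\frac{1274}{1285}(1+3\eps)$.
\item If $K$ vanishes on $\{x:k\cdot x\in\mathbb Z\}$ for a primitive $k\in\mathbb Z^d$, and $\eps<1$, then
\[
2\sqrt{\eps/\|K\|_\infty}\le\lambda_\pm\le4\sqrt{\eps/(1-\eps)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $K\equiv1$ we have $Q=|\int mv|^2\big/\big((1+\eps)\int m|v|^2\big)\in[0,1/(1+\eps)]$, and Proposition~\ref{prop:energy} applies.

Otherwise choose a primitive $k$ and $n\ne0$ with $z=\widehat K(nk)\neq0$. Since $K$ is a probability density, $|z|<1$. Consider first $\eps=0$ and a smooth positive density $p$, and write $\bar Sa=\bar K*(ap)/(\bar K*p)$. Since $\bar S1=1$, for $a=1+t\beta$ we have
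\[
\int_\T p\,a(\bar Sa-a)=t\int_\T p\,\beta\,(H_p-1)+O(t^2),\qquad H_p(y)=\int_\T\bar K(x-y)\frac{p(x)}{\bar K*p(x)}\dd x .
\]
If $H_p\not\equiv1$, the choice $\beta=H_p-1$ gives $\bar Q(p,a)>1$ for small $t>0$. For $p=1+r\cos(2\pi ny)$, the $n$th Fourier coefficient of $H_p$ is $\frac r2\bar z(1-z)+O(r^2)$, which is nonzero for small $r\neq0$. The inequality $\bar Q(p,a)>1$ persists for small $\eps>0$, and Lemma~\ref{lem:shear} gives $\Lambda_+>1$.

(b) Let $\Gamma$ be the Gaussian density and $(m,v)$ a smooth flow. Regard $m$, $W=W_m$ and $\omega=m/W$ as periodic functions on $\R^d$, so that $W=\Gamma*m+\eps$. For real $\beta\in L^2(\R^d)$, the inequality
\[
2\beta(x)\beta(z)\le\beta(x)^2\frac{W(z)}{W(x)}+\beta(z)^2\frac{W(x)}{W(z)}
\]
and the symmetry of $\Gamma$ give
\begin{equation}\label{eq:schur}
\int_{\R^d}\beta\omega\;\Gamma*(\beta\omega)\le\int_{\R^d}\beta^2\omega\,\frac{\Gamma*m}{W}\le\int_{\R^d}\beta^2\omega .
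\end{equation}
Fix $y$, take $\beta=\sqrt{\Gamma(\cdot-y)}$, and let $\Sigma=\int_{\R^d}\beta^2\omega=K*\omega(y)$. By Plancherel's theorem, the Cauchy--Schwarz inequality and \eqref{eq:schur},
\[
\Sigma^2\le\int_{\R^d}\frac{|\widehat\beta|^2}{\widehat\Gamma}\ \int_{\R^d}\widehat\Gamma\,|\widehat{\beta\omega}|^2\le\Sigma\int_{\R^d}\frac{|\widehat\beta|^2}{\widehat\Gamma}.
\]
The last integral does not depend on $\sigma$. For $\Gamma=e^{-\pi|x|^2}$ it equals $\int_{\R^d}2^de^{-3\pi|\xi|^2}\dd\xi=(4/3)^{d/2}$. Thus $K*\omega\le(4/3)^{d/2}$, and the first inequality in \eqref{eq:CS} yields
\[
\int m|S_mv|^2\le\int\omega\;K*(m|v|^2)\le(4/3)^{d/2}\int m|v|^2 .
\]
So $|Q|\le(4/3)^{d/4}$, which proves the lower bound.

For the upper bound take $k=(1,0,\dots,0)$. If $\sigma\le1/5$, then $\bar K(0)\ge1$ and
\[
\bar K(\tfrac12)/\bar K(0)\le2\sum_{n\ge0}e^{-25(n+1/2)^2/2}<\tfrac15 .
\]
Hence $\bar K(\pm y_0)=\bar K(0)/5$ for some $y_0$. We place a dense fast layer next to a sparse slow one:
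\[
p=\tfrac56\delta_0+\tfrac16\delta_{y_0},\qquad a(0)=1,\qquad a(y_0)=\tfrac23 .
\]
For $\eps=0$ the local averages at $0$ and $y_0$ are $\frac{77}{78}$ and $\frac56$, so that
\[
\bar Q(p,a)=\frac{5\cdot\frac{77}{78}+\frac23\cdot\frac56}{5+\frac49}=\frac{1285}{1274}.
\]
At both points $\bar K*p\ge\bar K(0)/3\ge\frac13$. Restoring $\eps$ therefore divides this value by at most $1+3\eps$, and Lemma~\ref{lem:shear} concludes.

(c) The lower bound is contained in Proposition~\ref{prop:energy}. Since $\bar K(0)=0$ and $\bar K$ has mean one, $\bar K(y_0)=1$ for some $y_0$. Take
\[
p=\eps\delta_0+(1-\eps)\delta_{y_0},\qquad a(0)=\pm\eps^{-1/2},\qquad a(y_0)=(1-\eps)^{-1/2}.
\]
Then $\int a^2\dd p=2$ and the local average at $y_0$ is $a(0)/2$. The local average at $0$ is a nonnegative multiple of $a(y_0)$. Hence $\pm\bar Q(p,a)\ge\frac14\sqrt{(1-\eps)/\eps}$, and Lemma~\ref{lem:shear} applies.
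\end{proof}

\begin{remark}
Take $d=2$ and $\eps\le10^{-3}$; the computations of \cite{Zor26} use $\eps=10^{-3}$. For Gaussian kernels with $\sigma\le1/5$, part (b) gives $0.866<\lambda_+<0.995$. If $K$ is supported in $\{-\frac12\le x_1\le0\}$, so that agents only see those ahead of them, part (c) gives $\lambda_\pm<0.13$. In that case weak alignment and weak anti-alignment both produce mills.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The contraction condition $|\lambda|<1$ excludes stationary circulation on the circle, but in general not on tori of higher dimension. There, the formulas behind the benchmark of \cite{Zor26} describe all stationary equilibria, for all data, when $-\lambda_-<\lambda<\lambda_+$, and they fail for suitable data outside the closure of this interval. For uniformly increasing couplings and small viscosity, the same interval is, up to its endpoints, the exact range in which the equilibrium is unique for every potential.

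We do not know what happens at $\lambda=\pm\lambda_\pm$, nor whether the equality in Proposition~\ref{prop:energy} holds in the plane, where lanes cannot cross. The exact threshold for the Gaussian kernel is also unknown. Finally, it would be interesting to know whether mills can be stable in the sense of \cite{Zor26}, and whether long-horizon equilibria can approach them.

\appendix
\section{Solution of the game with a frozen drift}\label{app}

We prove Lemma~\ref{lem:frozen}.

\medskip\noindent\emph{Comparison and uniqueness.}
Suppose that $u\in C^2$ solves $-\nu\Delta u+\frac12|Du|^2-b\cdot Du+\rho=F$, and let $\alpha=b-Du$. An admissible pair satisfies $\int\tilde m(\nu\Delta u+\tilde\alpha\cdot Du)=0$. Multiplying the equation by $\tilde m$ and completing the square, we get
\begin{equation}\label{eq:rho}
\rho=\int F\tilde m+\frac12\int\tilde m|\tilde\alpha-b|^2-\frac12\int\tilde m|\tilde\alpha-\alpha|^2 .
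\end{equation}
Subtracting the same identity for the pair $(m,\alpha)$ gives (b). Given two solutions with the same $b$, use each as the admissible pair for the other and add:
\[
\int\big(f(x,m_1)+h_1-f(x,m_2)-h_2\big)(m_1-m_2)+\frac12\int(m_1+m_2)|\alpha_1-\alpha_2|^2=0 .
\]
This proves (c) and uniqueness.

\medskip\noindent\emph{A truncated problem.}
Let $(b,h)$ range in a bounded set. Adding a constant to $f$, we may assume that $f+h\ge0$. For $R>0$ and a continuous probability density $m$, put
\[
F=\min\{f(\cdot,m)+h,R\},\qquad L=-2\nu^2\Delta-2\nu\,b\cdot D+F .
\]
By the Krein--Rutman theorem, $L$ and its adjoint have a common principal eigenvalue $\rho\in[0,R]$, with unique positive eigenfunctions $\varphi$ and $\psi$ of maximum one. For fixed $R$ these are bounded in every $W^{2,p}$, $p<\infty$, and bounded below by Harnack's inequality. So $m\mapsto\varphi\psi/\int\varphi\psi$ is continuous with relatively compact range in $C^0$, and Schauder's theorem gives a fixed point.

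At a fixed point $F$ is Lipschitz, so $\varphi,\psi\in C^{2+1/2}$. A direct computation shows that $u=-2\nu\log\varphi+\mathrm{const}$ and $m$ solve \eqref{eq:frozen} with right-hand side $F$.

\medskip\noindent\emph{Removing the truncation.}
The constants below do not depend on $R$. Apply \eqref{eq:rho} with the pairs $(m,\alpha)$ and $(1,0)$, and split $\int F$ according to whether $m\le2$. This gives
\[
0\le\int Fm\le\rho\le\int F+C,\qquad\int F\le C+\frac12\int Fm .
\]
Hence $\rho$ and $\int F$ are bounded. Dividing the two eigenvalue equations by $\varphi$ and $\psi$ and integrating, we find $\|D\log\varphi\|_2+\|D\log\psi\|_2\le C$. Since $F\ge0$, we also have
\[
-\nu\Delta\varphi-b\cdot D\varphi\le C\varphi,\qquad-\nu\Delta\psi+b\cdot D\psi\le C\psi .
\]
The local maximum principle \cite[Theorem~9.20]{GT01} bounds the maximum of a nonnegative solution of such an inequality by a constant times its integral. Thus $\int\varphi\ge2c_2$ and $\int\psi\ge2c_2$ for some $c_2>0$. As $\varphi,\psi\le1$, each of them lies in $[c_2,1]$ on a set of measure at least $c_2$. Poincar\'e's inequality now bounds $\log\varphi$ and $\log\psi$ in $L^2$, and by Jensen's inequality
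\[
\int\varphi\psi\ge\exp\int(\log\varphi+\log\psi)\ge1/C .
\]
Therefore $m\le C$, and the truncation is inactive for large $R$.

Harnack's inequality, the $W^{2,p}$ estimates and the Schauder estimates then bound $u$ and $m$ in $C^{2+1/2}$, and $m$ from below, uniformly for bounded $(b,h)$. Continuity in $C^2\times C^2$ follows from compactness and uniqueness. This proves (a). \qed

\end{document}
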